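\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Pilot}{\mathrm{Pilot}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Feasible contact tracing without heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contact tracers can save many tests by testing a few contacts of each case and continuing only where they find infections. Venkateswaran, Das and McCormick attribute these savings to differences in infectiousness between cases. We determine how large the savings can be when there are no such differences. In our model, cases have disjoint lists of at most $L$ contacts, infection spreads within each list over an arbitrary network with one common transmission probability, and exact tests are taken after the spread has ended. First, no policy that finds 80\% of the infections, even one that knows the networks, beats the best non-adaptive use of the same number of tests by more than a factor $O(L^{1/3})$. Pilot sampling attains this order on critical cliques. Without the 80\% requirement, the largest possible factor is $\Theta(L^{1/3}\log^{2/3}L)$. Second, on a clique of any size and for any transmission probability, the test results have exactly the distribution produced by some model with heterogeneous infectiousness and no transmission between contacts. Test results alone cannot tell these two models apart.
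\end{abstract}

\section{Introduction}

When an epidemic moves quickly, a health department cannot test every contact of every case. \citet{vdm} propose a practical response. They give each case a per-contact infectivity (PCI), the probability with which the case infects each contact, and treat the choice of whom to test as a bandit problem. Their simplest policy, Pilot sampling, tests a few contacts of a case and tests the rest only if this pilot group contains an infection. In two of their three COVID-19 datasets, it finds 80\% of the infections with about 40\% of the tests.

Their explanation is that PCI varies from person to person, so that a positive test points to a highly infectious case. This rests on an assumption that they themselves call strong: every infected contact was infected by the case who named them. Under that assumption, nothing can be learned when everyone has the same PCI. But the contacts of a case often live or work together, and they can infect one another. We ask how far the gains from learning extend if we allow for this and remove heterogeneity altogether.

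To see why any gain remains, suppose that every case has two contacts who also meet each other, and that everyone has PCI $0.1$. A given contact is infected with probability $0.109$, and both are infected with probability $0.028$. One positive test therefore raises the other contact's risk from about 11\% to about 26\%. We would see the same results if contacts never infected each other, about 58\% of cases had PCI zero, and the rest had PCI about $0.26$.

We develop this example for disjoint lists of at most $L$ contacts, with transmission confined to each list and exact tests taken after it has ended. With no heterogeneity at all, there are populations in which Pilot sampling finds 80\% of the infections by testing a fraction $O(L^{-1/3})$ of the contacts. This order cannot be improved: on no network does a policy that finds 80\% of the infections beat the best non-adaptive allocation by more than $O(L^{1/3})$. We also show that the coincidence in the example holds for lists of every length, provided that all contacts on a list meet one another.

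Section \ref{sec:perc} poses the problem in terms of percolation and reviews earlier work. Section \ref{sec:methods} states the results, including a bound for tests taken before the outbreak ends. Section \ref{sec:discussion} discusses their scope. All proofs are in the Supplemental Materials.

\section{Contact tracing as percolation}
\label{sec:perc}

In the bandit formulation, a case is an \emph{arm}, a test is a \emph{pull}, and the number of contacts is the arm's \emph{lifetime}. The underlying network is a star with the case at its center. We add edges between the contacts and call an edge \emph{open} if it would transmit the infection. When everyone has PCI $p$, edges are open independently with probability $p$, and a contact is infected if an open path joins them to the case. This is the Reed--Frost epidemic, or bond percolation. If all the contacts meet one another, the outbreak is the component of one vertex in an Erd\H{o}s--R\'enyi graph.

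Learning is useful when most infections belong to a few large outbreaks. If $p$ is small, outbreaks are too small to be worth following up. If $p$ is large, they are too common for a positive test to be informative. The best case lies between the two, at the epidemic threshold. The main work is to show that no other network, and no way of exploiting it, does substantially better.

\subsection{Related literature}

Pilot sampling comes from the mortal bandits of \citet{chakrabarti} and was brought to contact tracing by \citet{vdm}. Finding many positives with few queries is also known as active search \citep{garnett}. \citet{meister} study the order in which to trace contacts on a tree, and, as we do, they halt transmission before tracing begins. \citet{choo} study sequential disease testing on networks. The advantage of adaptive over non-adaptive decisions has been bounded for other objectives, including pooled testing \citep{lock} and the choice of seeds for a cascade \citep{azevedo}. We know of no earlier sharp bound on this advantage for finding the people infected by a Reed--Frost epidemic.

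That contagion can resemble heterogeneity is an old observation \citep{feller}, and some household studies estimate heterogeneity within an explicit model of household transmission \citep{tsang}. Two exact results are close to ours. \citet{joe} show that the generalized Poisson distribution, which is the large-population limit of a subcritical Reed--Frost outbreak, is a Poisson mixture. \citet{liggett} show that ferromagnetic Curie--Weiss Potts and Heisenberg models are mixtures of product measures, and that ferromagnetic interactions alone do not guarantee this. Like them, we write a quadratic exponent as a Gaussian moment. The link between connected graphs and the lognormal distribution goes back to \citet{mallows}, and the positivity that we need comes from a theorem of \citet{thorin}.

Our bound for general networks uses the threshold construction of \citet{sellke} and the tree-graph method of \citet{aizenman}. It also uses a standard pairing argument, whose role here was suggested by the inequalities of \citet{hutchcroft} and \citet{gladkov}. The exponent $1/3$ is familiar from the critical window of random graphs, and our estimates for cliques are of a standard kind \citep{hofstad}.

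We add three things to this literature. First, we find the order of the largest gain from adaptive testing over all networks and policies in the homogeneous model. Second, we show that on cliques, for every transmission probability, Pilot sampling finds 80\% of the infections with at most a constant multiple of the fewest tests possible. Third, we give an exact mixture representation for the Reed--Frost epidemic on every finite clique.

\section{Methodology}
\label{sec:methods}

We first define the gain from learning and bound it for every policy. We then show that Pilot sampling attains the bound. Finally, we turn to what the test results reveal about heterogeneity, and to the timing of the tests.

\subsection{Problem setup and notation}

There are $N$ cases. Case $o_i$ has a list $V_i$ of $L_i$ contacts. The network $G_i$ is a simple undirected graph on $V_i\cup\{o_i\}$ in which $o_i$ is adjacent to every contact. The edges between contacts are arbitrary. We use the following assumptions.
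\begin{enumerate}[label=(A\arabic*)]
\item\label{a:lists} The networks are disjoint, $1\le L_i\le L$, and there is no transmission from outside a network.
\item\label{a:hom} Each edge is open independently with the same probability $p\in(0,1)$. A test of $v\in V_i$ returns $X_v=1$ if an open path of length at most $d$ joins $o_i$ to $v$, and $X_v=0$ otherwise.
\item\label{a:final} Tests are taken after the outbreaks have ended, that is, $d=\infty$.
\item\label{a:clique} Every $G_i$ is a clique with $L_i=L\ge 64$.
\end{enumerate}
Here $d\ge1$ is the number of generations of transmission before testing. Write $\tau_v=\E X_v$ for the risk of contact $v$. Then $I_i=\sum_{v\in V_i}\tau_v$ is the expected number of infections on list $i$, and $I=\sum_i I_i$ is the expected total.

A policy repeatedly chooses an untested contact and observes the result, until it decides to stop. It may randomize, move freely between lists, and use $p$ and all the networks. Let $x_v$ be the probability that it tests $v$. Let $T=\sum_v x_v$ be its expected number of tests and $R$ its expected number of positive tests. We say that it \emph{finds a fraction $y$ of the infections} if $R\ge yI$.

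\begin{definition}[Gain from learning]
The best non-adaptive reward with $T$ expected tests is
\[
B(T)=\max\Big\{\sum_v \tilde x_v\tau_v:\ 0\le \tilde x_v\le1,\ \sum_v\tilde x_v\le T\Big\}.
\]
The \emph{gain} of a policy with $T>0$ is $R/B(T)$.
\end{definition}

The benchmark also knows the networks, so the gain measures only what is learned from test results. If all contacts have the same risk, as under \ref{a:clique}, the benchmark is naive sampling. The gain is then the fraction of infections found divided by the fraction of contacts tested.

Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. For $0<y\le 1$ we put
\[
\ell=\min\{\log(1/y),\ \log L\}.
\]

\subsection{A lower bound on the number of tests}

\begin{theorem}[Bound for all networks and policies]
\label{thm:bound}
Assume \ref{a:lists}--\ref{a:final} and $L\ge5$. Every policy that finds a fraction $y$ of the infections satisfies
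\[
R\le 24\,L^{1/3}(\ell+3)^{2/3}\,B(T).
\]
\end{theorem}

In particular, if all contacts have the same risk, finding 80\% of the infections requires testing a fraction at least $cL^{-1/3}$ of the contacts. Heterogeneous PCI can do much more. If a share $\eta$ of cases have PCI one and the rest have PCI zero, a pilot group of size one finds every infection, and its gain tends to $L$ as $\eta\to0$.

\paragraph{Understanding Theorem \ref{thm:bound}.}
Suppose that all risks equal $\tau$ and that $y$ is fixed. The case is adjacent to every contact, so no contact can start a chain of infection more effectively than the case can. This limits the useful increase in a contact's risk in two ways. A chain has about $1+L\tau$ places at which to branch, so the risk can be multiplied by about $1+L\tau$ at most. Also, infected people can be joined in pairs by edge-disjoint open paths, which prevents the risk from rising much above $\sqrt\tau$. The gain is therefore at most of order
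\[
\min\{1+L\tau,\ \tau^{-1/2}\},
\]
which is largest near $\tau=L^{-2/3}$. Appendix \ref{app:bound} proves this for unequal risks and for policies that follow the network from one positive to the next.

\subsection{Pilot sampling}

Algorithm \ref{alg:pilot} describes Pilot sampling with group size $K$ and threshold $s$. \citet{vdm} describe the method with a general threshold and analyze $s=1$.

\begin{algorithm}[h]
\caption{$\Pilot(K,s)$}\label{alg:pilot}
\begin{algorithmic}[1]
\For{each case}
\State Test $K$ of its contacts, chosen uniformly without replacement
\If{at least $s$ of them are positive}
\State Test all its remaining contacts
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Pilot sampling on cliques]
\label{thm:clique}
Assume \ref{a:lists}--\ref{a:clique}, and let
\[
\Delta=\min\{1,\ |Lp-1|+L^{-1/3}\}.
\]
Every policy that finds 80\% of the infections has $T\ge c\Delta NL$. For some $K$ depending on $L$ and $p$, $\Pilot(K,1)$ finds 80\% of the infections with $T\le C\Delta NL$.
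\end{theorem}

At $p=1/L$ the gain has order $L^{1/3}$. A tracer who is content with a smaller share of the infections can gain more by following up only unusually large outbreaks. The next theorem shows that Theorem \ref{thm:bound} has the right dependence on this share as well.

\begin{theorem}[The largest gain]
\label{thm:sharp}
Let $L\ge64$ and $0<y\le0.8$. Let $g(L,y)$ be the supremum of the gain over all instances satisfying \ref{a:lists}--\ref{a:final} and all policies that find a fraction $y$ of the infections. Then
\[
c\,L^{1/3}(1+\ell)^{2/3}\ \le\ g(L,y)\ \le\ C\,L^{1/3}(1+\ell)^{2/3}.
\]
The lower bound is attained on cliques by $\Pilot(K,s)$ for suitable $p$, $K$ and $s$. In particular, with no requirement on the fraction found, the largest gain is $\Theta(L^{1/3}\log^{2/3}L)$.
\end{theorem}

\paragraph{Understanding Theorems \ref{thm:clique} and \ref{thm:sharp}.}
At $p=1/L$, a share of order $L^{-1/3}$ of the lists have outbreaks of order $L^{2/3}$, and these hold most of the infections. A pilot group of order $L^{1/3}$ is enough to detect them. The proofs are in Appendix \ref{app:pilot}.

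\subsection{Apparent heterogeneity}

In the model of \citet{vdm}, a case draws a PCI $\mu$ from a distribution $\Gamma$, and the results of its contacts are then independent Bernoulli$(\mu)$ variables. A homogeneous outbreak on a clique has exactly this form. The proof even lets the case transmit with a probability $a$ different from $p$.

\begin{theorem}[Exact mixture representation]
\label{thm:mixture}
Let $L\ge1$ and $a,p\in(0,1)$. In a clique formed by a case and $L$ contacts, open the edges independently, with probability $a$ at the case and probability $p$ elsewhere. There is a distribution $\Gamma$ on $[0,1]$, depending on $L,a,p$, such that for every set $A$ of contacts,
\[
\prob(\text{the set of contacts eventually infected is }A)=\int\mu^{|A|}(1-\mu)^{L-|A|}\,\Gamma(d\mu).
\]
\end{theorem}

Taking $a=p$ shows that the component of a vertex in an Erd\H{o}s--R\'enyi graph is a mixture of independent coin flips over the other vertices. To measure the apparent heterogeneity, let $\kappa=\E\mu^2/(\E\mu)^2$, which equals one when everyone has the same PCI.

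\begin{corollary}[Two indistinguishable populations]
\label{cor:ident}
For every $L\ge64$ there are two populations with lists of length $L$ whose test results have the same joint distribution, for every $N$. The first satisfies \ref{a:lists}--\ref{a:clique}, so $\kappa=1$. The second has no transmission between contacts and has $\kappa\ge cL^{1/3}$. Any estimator of $\kappa$ that uses only the lists and the test results is off by a factor of at least $cL^{1/6}$, with probability at least $1/2$, in one of the two populations.
\end{corollary}

Every bandit algorithm that uses only these observations, including Adaptive Greedy and Thompson sampling, therefore performs identically in the two populations. The proofs are in Appendix \ref{app:mixture}.

\subsection{Testing before the outbreak ends}

Tracers often arrive after only a few generations of transmission. In that case the number of generations limits the gain.

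\begin{theorem}[Gain after $d$ generations]
\label{thm:delay}
Assume \ref{a:lists} and \ref{a:hom} with $d$ finite. Every policy that finds 80\% of the infections has gain at most $13d$. If \ref{a:clique} also holds and $p=1/L$, then some $\Pilot(K,1)$ finds 80\% of the infections with gain at least $c\min\{d,L^{1/3}\}$.
\end{theorem}

The proof is in Appendix \ref{app:delay}.

\subsection{Summary of theoretical results}

For policies that find 80\% of the infections, the largest gain without heterogeneity is $\Theta(d)$ when $d\le L^{1/3}$, and $\Theta(L^{1/3})$ once the outbreaks have ended. Pilot sampling on cliques attains both orders. For completed outbreaks, lowering the target fraction adds a factor of order $(1+\ell)^{2/3}$, and the results on a clique agree exactly with a model of heterogeneous PCI.

\section{Discussion}
\label{sec:discussion}

The case for Pilot sampling is broader than its original motivation. It can save all but a vanishing share of the tests in a population where nobody is more infectious than anybody else. For the same reason, its success does not by itself show that infectiousness varies.

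We do not claim that the populations studied by \citet{vdm} are homogeneous. Theorem \ref{thm:mixture} says that every homogeneous clique looks heterogeneous, and it does not assert the converse. Infection times, viral sequences or records of who met whom could separate the two explanations. Our constants are also far from optimized, so the bounds describe growth rates and give little numerical guidance for short lists.

Three questions remain. First, we have not determined the largest gain for $L^{1/3}<d<L$; any $d\ge L$ is equivalent to $d=\infty$. Second, Theorem \ref{thm:bound} does not cover heterogeneous PCI and transmission between contacts together, since its pairing argument needs transmission to be symmetric. Third, we have kept the lists disjoint and fixed. It would be useful to allow overlapping lists, and new lists that appear when a contact tests positive.

\clearpage
\appendix
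\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}
\begin{center}\textbf{\large Supplemental Materials}\end{center}

Throughout, $q=1-p$. The published results that we use are stated in Appendix \ref{app:useful}.

\section{Technical details of the lower bound}
\label{app:bound}

\subsection{Reducing adaptive testing to a moment bound}

We construct each outbreak from thresholds, following Sellke. Fix a network $G$ with case $o$, and let $n_v(A)$ be the number of neighbors of $v$ in a set $A$. Give the contacts independent uniform variables $U_v$ on $[0,1]$, and put
\[
A_{-1}=\emptyset,\qquad A_0=\{o\},\qquad A_{t+1}=\{o\}\cup\{v:\ U_v\le1-q^{n_v(A_t)}\}.
\]
These sets increase. Given $A_0,\dots,A_t$, the thresholds of the contacts outside $A_t$ are independent and uniform on $(1-q^{n_v(A_{t-1})},1]$. These contacts therefore join $A_{t+1}$ independently, with probabilities $1-q^{n_v(A_t\setminus A_{t-1})}$. The set of vertices within open distance $t$ of $o$ evolves by the same rule, so we may take $X_v=\mathbf 1\{v\in A_d\}$.

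Let $A_t^{-v}$ be given by the same recursion on $G-v$. Define the \emph{exposure} of $v$ by
\[
\rho_v=1-q^{n_v(A_{d-1}^{-v})},
\]
using the final set when $d=\infty$. We have $A_t=A_t^{-v}$ as long as $v\notin A_t$. Hence
\begin{equation}
\label{eq:threshold}
X_v=\mathbf 1\{U_v\le\rho_v\},\qquad \rho_v\text{ is independent of }U_v,\qquad \E\rho_v=\tau_v.
\end{equation}

\begin{lemma}
\label{lem:adaptive}
Assume \ref{a:lists} and \ref{a:hom}. Let $k\ge1$, and suppose that $b_v>0$ satisfies $\E\rho_v^{k+1}\le\tau_vb_v^k$ for every contact $v$. For any policy, let $O_i$ be the event that it tests someone in $V_i$. Then
\[
R\le e^2\sum_vx_vb_v+e^{-k}\sum_i\prob(O_i)\,I_i.
\]
\end{lemma}

\begin{proof}
By conditioning on its internal randomness, we may assume that the policy is a finite binary decision tree. Put $a_v=eb_v$ and $f_v(u)=\exp\{1-(u/a_v)^k\}$. Then
\[
\E f_v(U_v)\le ea_v\int_0^\infty e^{-s^k}\,ds\le ea_v.
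\]
For a leaf $\lambda$, let $Q_\lambda$ be the contacts tested on the way to $\lambda$, and let $P_\lambda\subseteq Q_\lambda$ be those at which this route takes the positive branch. These sets are not random. Define
\[
W_\lambda=\prod_{v\in P_\lambda}f_v(U_v)\prod_{v\in Q_\lambda}\frac1{1+ea_v}.
\]
By independence of the thresholds,
\[
\E W_\lambda\le\prod_{v\in P_\lambda}\frac{ea_v}{1+ea_v}\prod_{v\in Q_\lambda\setminus P_\lambda}\frac1{1+ea_v}.
\]
The right side is the probability of reaching $\lambda$ if each test is answered by an independent coin with success probability $ea_v/(1+ea_v)$. Thus $\sum_\lambda\E W_\lambda\le1$.

Let $\Lambda$ be the leaf actually reached. Since $W_\Lambda\le\sum_\lambda W_\lambda$, Jensen's inequality gives $\E\log W_\Lambda\le0$. Written out, this is
\[
R=\E|P_\Lambda|\le\sum_vx_v\log(1+ea_v)+\E\sum_{v\in P_\Lambda}(U_v/a_v)^k.
\]
The first term is at most $e^2\sum_vx_vb_v$. The event $O_i$ is determined by the results on the other lists, so it is independent of the thresholds in $V_i$. The second term is therefore at most
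\[
\sum_i\prob(O_i)\sum_{v\in V_i}\E\big[X_v(U_v/a_v)^k\big].
\]
By \eqref{eq:threshold}, the last expectation equals $\E\rho_v^{k+1}/((k+1)a_v^k)$, which is at most $e^{-k}\tau_v$.
\end{proof}

\subsection{Moments of the exposure}

\begin{lemma}
\label{lem:moments}
Assume \ref{a:lists} and \ref{a:hom}. Let $v\in V_i$ and let $k\ge1$ be an integer.
\begin{enumerate}[label=(\roman*)]
\item If $d=\infty$, then $\E\rho_v^{k+1}\le\tau_v\,\{k(1+I_i)\tau_v\}^k$.
\item If $d=\infty$ and $k$ is even, then $\E\rho_v^{k+1}\le\tau_v\,(3k\tau_v)^{k/2}$.
\item If $d<\infty$, then $\E\rho_v^{k+1}\le k!\,d^k\tau_v^{k+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $o=o_i$ and $G'=G_i-v$. Add to $G'$ copies $v_0,\dots,v_k$ of $v$, each adjacent to the neighbors of $v$, and open every edge independently with probability $p$. In this proof, paths are self-avoiding and never have a copy as an interior vertex. Let $\mathcal E_j$ be the event that each of $v_0,\dots,v_j$ is joined to $o$ by an open path of length at most $d$. Given the edges of $G'$, the copies are joined to $o$ independently, with a common probability that is distributed as $\rho_v$. Hence
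\[
\prob(\mathcal E_j)=\E\rho_v^{j+1}.
\]

For distinct vertices $z,w$ with $w\ne o$, write $z\to w$ if there is an open path of length at most $d$ from $z$ to $w$ that does not visit $o$ after its first vertex. Put $\tau_{v_j}=\tau_v$. We claim that
\begin{equation}
\label{eq:dom}
\prob(z\to w)\le\tau_w.
\end{equation}
For $z=o$ this holds because $G'$ together with $w$ is a subgraph of a copy of $G_i$. For $z\ne o$, let $D$ be the set of vertices within open distance $d-1$ of $w$ in the graph induced on $(V(G')\cup\{w\})\setminus\{o,z\}$. The event $z\to w$ requires an open edge from $z$ to $D$. Given $D$, this has probability at most $1-q^{|D|}$. Since $o$ is adjacent to every other vertex, $1-q^{|D|}$ is exactly the conditional probability of an open edge from $o$ to $D$. Such an edge implies $o\to w$, which proves \eqref{eq:dom}.

When $d=\infty$ and $\mathcal E_k$ holds, there is an open tree rooted at $o$ whose non-root leaves are exactly $v_0,\dots,v_k$. To obtain it, take a spanning tree of the open component of $o$ in $G'$, attach each copy by one open edge, and prune.

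\emph{(i)} Suppress the non-branching interior vertices of this tree, and split the remaining ones by inserting paths of length zero where necessary. The result is a binary tree with a root of degree one, $k$ branch points and $k+1$ labeled leaves. There are $(2k-1)!!\le k^k$ such shapes. Each branch point sits at a vertex of $G'$, and the edges of the shape correspond to edge-disjoint open paths directed away from $o$.

Set $t(z,z)=1$, set $t(z,o)=0$ for $z\ne o$, and otherwise set $t(z,w)=\prob(z\to w)$. By Lemma \ref{lem:bk}(b), a given shape with given positions occurs with probability at most the product of $t$ over its edges. By \eqref{eq:dom}, each of the $k+1$ edges ending at a leaf contributes at most $\tau_v$. Also by \eqref{eq:dom}, $\sum_{w\in V(G')}t(z,w)\le1+I_i$ for every $z\in V(G')$. Summing over the positions of the branch points, beginning with those farthest from the root, gives
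\[
\prob(\mathcal E_k)\le k^k(1+I_i)^k\tau_v^{k+1}.
\]

\emph{(ii)} Split the $k+2$ vertices $o,v_0,\dots,v_k$ into pairs so as to minimize the total distance in the open tree between partners. The paths joining partners are edge-disjoint. Indeed, if two of them shared an edge, pairing the endpoints on each side of that edge would reduce the total distance.

The path that starts at $o$ witnesses an event $o\to v_j$, which has probability $\tau_v$. A path between copies $v_j$ and $v_{j'}$ witnesses $\{v_j\to v_{j'}\}\cup\{o\to v_{j'}\}$, according to whether it avoids or visits $o$. This event has probability at most $2\tau_v$ by \eqref{eq:dom}. There are $(k+1)!!$ pairings, so Lemma \ref{lem:bk}(b) gives
\[
\prob(\mathcal E_k)\le(k+1)!!\,\tau_v(2\tau_v)^{k/2}.
\]
The $k/2$ factors $3,5,\dots,k+1$ have mean $(k+4)/2\le3k/2$. Thus $(k+1)!!\le(3k/2)^{k/2}$, which proves (ii).

\emph{(iii)} Fix $1\le j\le k$. Call an edge set a \emph{certificate} if it is a union of $j$ paths of length at most $d$, from $o$ to $v_0,\dots,v_{j-1}$ respectively. Order the certificates in any fixed way. On $\mathcal E_{j-1}$, let $F^*$ be the first one whose edges are all open.

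Fix a certificate $F$. It touches at most $1+j(d-1)\le jd$ vertices of $G'$, including $o$. If $\mathcal E_j$ holds, take an open path of length at most $d$ from $o$ to $v_j$, and let $z$ be its last vertex touched by $F$. Then $z\to v_j$ holds without using any edge of $F$. This is an increasing event in the edges outside $F$. Given that $F$ is open, $\{F^*=F\}$ is a decreasing event in those edges. Lemma \ref{lem:bk}(a), \eqref{eq:dom} and a union bound over $z$ give
\[
\prob(F^*=F,\ \mathcal E_j)\le jd\,\tau_v\,\prob(F^*=F).
\]
Summing over $F$ yields $\prob(\mathcal E_j)\le jd\,\tau_v\prob(\mathcal E_{j-1})$. Since $\prob(\mathcal E_0)=\tau_v$, part (iii) follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bound}}

Let $k$ be the smallest even integer with $k\ge\ell+1$. Then $2\le k\le\ell+3\le L$, because $L\ge5$. Put $M=(k^2L)^{1/3}$, so that $M\ge k$. By Lemma \ref{lem:moments}, we can apply Lemma \ref{lem:adaptive} with
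\begin{equation}
\label{eq:b}
b_v=\min\big\{k(1+I_i)\tau_v,\ \sqrt{3k\tau_v}\big\},\qquad v\in V_i.
\end{equation}

Let $\bar\tau_i$ and $\bar x_i$ be the averages of $\tau_v$ and $x_v$ over $V_i$. We build a non-adaptive allocation $\tilde x$ one list at a time. If $I_i\le1$, then $b_v\le2M\tau_v$, and we set $\tilde x_v=x_v$. If $I_i>1$, multiply the first bound in \eqref{eq:b} by the square of the second to get
\[
b_v^3\le6k^2I_i\tau_v^2\le6M^3\,\bar\tau_i\tau_v^2.
\]
By the inequality of arithmetic and geometric means, $b_v\le2M(\bar\tau_i+2\tau_v)/3$. In this case we set $\tilde x_v=(\bar x_i+2x_v)/3$.

In both cases $0\le\tilde x_v\le1$ and $\sum_{V_i}\tilde x_v=\sum_{V_i}x_v$. Since $\sum_{V_i}x_v\bar\tau_i=\sum_{V_i}\bar x_i\tau_v$, we obtain
\[
\sum_vx_vb_v\le2M\sum_v\tilde x_v\tau_v\le2M\,B(T).
\]

We bound the other term of Lemma \ref{lem:adaptive} in two ways. First, $\sum_i\prob(O_i)I_i\le I\le R/y$. Second, $\prob(O_i)\le L\bar x_i$, and testing each member of $V_i$ with probability $\bar x_i$ is a non-adaptive allocation of $T$ tests. This gives $\sum_i\prob(O_i)I_i\le LB(T)$. Therefore
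\[
R\le2e^2M\,B(T)+e^{-\ell-1}\min\{R/y,\ LB(T)\}.
\]
The last term is at most $R/e$ if $\ell=\log(1/y)$, and at most $B(T)/e$ if $\ell=\log L$. In either case $R\le24M\,B(T)$. Finally, $M\le L^{1/3}(\ell+3)^{2/3}$. \qed

\section{Technical details of Pilot sampling}
\label{app:pilot}

\subsection{Outbreaks on a clique}

Consider one clique with $L\ge64$ contacts. Let $S_d$ be the number of contacts infected within $d$ generations, and let $S=S_\infty$.

\begin{lemma}
\label{lem:clique}
Let $0<\epsilon\le1$.
\begin{enumerate}[label=(\alph*)]
\item If $Lp\le1-\epsilon$, then $1+\E S\le1/\epsilon$.
\item If $Lp\le1+\epsilon$ and $m$ is real with $1\le m\le\epsilon^{-2}$, then $\E\min\{S,m\}\le12\sqrt m$.
\item If $Lp\ge1-\epsilon$, $\epsilon\le1/4$ and $m$ is an integer with $1\le m\le\epsilon L$, then
\[
\prob(S\ge m)\ge\frac{e^{-16\epsilon^2m}}{22\sqrt m}.
\]
\item If $Lp\ge1+\epsilon$ and $4/L\le\epsilon\le1/4$, then $\E S\ge\epsilon^2L/16$.
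\item If $p=1/L$, then $\prob(S_d\ne S)\le4/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H_n$ be the total size, including the ancestor, of a branching process with $\Bin(n,p)$ offspring. Reveal the infections caused by one person at a time, in breadth-first order. Each person has at most $L$ uninfected neighbors, and has at least $L-m$ while fewer than $m$ contacts are infected. This gives the usual comparison, for integers $1\le m\le L$:
\begin{equation}
\label{eq:bp}
\prob(H_{L-m}\ge m+1)\le\prob(S\ge m)\le\prob(H_L\ge m+1).
\end{equation}
The upper comparison holds generation by generation. All these variables increase stochastically with $p$.

\emph{(a)} We have $1+\E S\le\E H_L=1/(1-Lp)$.

\emph{(b)} We may assume $Lp=1+\epsilon$. Let $h=1/m$ and $\theta=1-\E(1-h)^{H_L}$, where $(1-h)^\infty=0$. The branching property and Bernoulli's inequality give
\[
1-\theta=(1-h)(1-p\theta)^L\ge(1-Lp\theta/2)^2-h\ge1-(1+\epsilon)\theta+\theta^2/4-h.
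\]
Hence $\theta\le4\epsilon+2\sqrt h\le6/\sqrt m$. Now use $\min\{j,m\}\le2m\{1-(1-h)^j\}$ with $j=H_L$.

\emph{(c)} We have $(L-m)p\ge(1-\epsilon)^2$, and by decreasing $p$ we may assume equality. Then $p\le1/48$. For $m<j\le2m$, put $n=j(L-m)$. Then $np=j(1-\epsilon)^2$, so
\[
-1\le j-1-np\le2\epsilon j,\qquad np(1-p)\ge j/2.
\]
It follows that $(j-1-np)^2/(np(1-p))\le2/j+8\epsilon^2j\le1+16\epsilon^2m$. By Lemmas \ref{lem:dwass} and \ref{lem:binomial}(a),
\[
\prob(H_{L-m}=j)=\frac1j\,\prob(\Bin(n,p)=j-1)\ge\frac{e^{-1-16\epsilon^2m}}{2m\cdot4\sqrt m}.
\]
Sum over the $m$ values of $j$, and use \eqref{eq:bp} and $8e<22$.

\emph{(d)} We may assume $Lp=1+\epsilon$. Let $m=\lfloor\epsilon L/4\rfloor\ge\epsilon L/8$. The offspring mean $\nu=(L-m)p$ lies in $[1+\epsilon/2,5/4]$. The survival probability $\theta=\prob(H_{L-m}=\infty)$ is therefore positive, and
\[
1-\theta=(1-p\theta)^{L-m}\le e^{-\nu\theta}\le1-\nu\theta+\nu^2\theta^2/2.
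\]
Thus $\theta\ge2(\nu-1)/\nu^2\ge\epsilon/2$, and $\E S\ge m\theta$ by \eqref{eq:bp}.

\emph{(e)} Let $h_t$ be the probability that generation $t$ of the $\Bin(L,1/L)$ process is nonempty. Then $h_{t+1}=1-(1-h_t/L)^L\le h_t-h_t^2/4$. Hence $1/h_{t+1}\ge1/h_t+1/4$, and $\prob(S_d\ne S)\le h_{d+1}\le4/d$.
\end{proof}

\begin{lemma}
\label{lem:pilot}
Assume \ref{a:lists}, \ref{a:hom} and \ref{a:clique}, with $d$ finite or infinite. Suppose that $L^{-1/2}\le\epsilon\le1$, $Lp\le1+\epsilon$ and $\E S_d\ge c_0/\epsilon$, where $0<c_0\le1$. Then some $\Pilot(K,1)$ finds 80\% of the infections with $T\le(C\epsilon/c_0)NL$.
\end{lemma}

\begin{proof}
If $60\epsilon/c_0>1$, take $K=L$. Otherwise take $K=\lceil(60\epsilon/c_0)^2L\rceil\le L$ and put $m=L/K$. Then $1\le m\le(c_0/(60\epsilon))^2\le\epsilon^{-2}$.

Given $S_d$, the pilot group contains no infection with probability at most $e^{-S_d/m}$. By Lemma \ref{lem:clique}(b), the expected number of infections missed on a list is at most
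\[
\E[S_de^{-S_d/m}]\le\E\min\{S_d,m\}\le12\sqrt m\le0.2\,c_0/\epsilon\le0.2\,\E S_d.
\]
The pilot group contains an infection with conditional probability at most $\min\{1,S_d/m\}$. Hence
\[
\frac T{NL}\le\frac1m+\frac{\E\min\{S_d,m\}}m\le\frac{13}{\sqrt m}\le\frac{C\epsilon}{c_0}.
\]
The last step uses $K\le2(60\epsilon/c_0)^2L$, which holds because $\epsilon^2L\ge1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clique}}

Let $\epsilon=\min\{1/4,\max\{|Lp-1|,L^{-1/3}\}\}$. Then $\epsilon\ge L^{-1/3}$ and $\epsilon\le\Delta\le4\epsilon$.

We first treat Pilot sampling. If $|Lp-1|>1/4$, take $K=L$. Otherwise $|Lp-1|\le\epsilon$. Lemma \ref{lem:clique}(c) with $m=\lfloor\epsilon^{-2}\rfloor\le\epsilon L$ gives $\E S\ge m\prob(S\ge m)\ge c/\epsilon$, so Lemma \ref{lem:pilot} applies.

Now consider any policy with $R\ge0.8I$. All risks equal $\tau=\E S/L$. With $k=2$, the quantities in \eqref{eq:b} equal $\beta\tau$, where
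\[
\beta=\min\big\{2(1+\E S),\ \sqrt{6L/\E S}\big\}.
\]
Lemma \ref{lem:adaptive} gives $(0.8-e^{-2})NL\tau\le e^2T\beta\tau$. It remains to show that $\beta\le C/\epsilon$. If $Lp\le1-\epsilon$, this follows from Lemma \ref{lem:clique}(a). If $Lp\ge1+\epsilon$, it follows from Lemma \ref{lem:clique}(d). In the remaining case $\epsilon=L^{-1/3}$. We then use the first term of $\beta$ when $\E S\le L^{1/3}$, and the second term otherwise. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

The upper bound is Theorem \ref{thm:bound}. Let $\ell_0$ be a large absolute constant. If $\ell\le\ell_0$, the lower bound follows from Theorem \ref{thm:clique} with $p=1/L$.

Suppose that $\ell>\ell_0$. Since $L\ge e^\ell$, both $\ell$ and $L$ are large. Use cliques with
\[
m=\lfloor(\ell L^2/100)^{1/3}\rfloor,\qquad\epsilon=m/L,\qquad p=(1-\epsilon)/L,
\]
and put $u=\epsilon^2m=\epsilon^3L$. For $\ell_0$ large enough, $\epsilon\le1/4$ and $1\le\ell/200\le u\le\ell/100$. In particular $m\ge L^{2/3}$ and $\epsilon\ge L^{-1/3}$. Run $\Pilot(K,s)$ with
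\[
K=\lceil12\epsilon^{-1}\log L\rceil\le L,\qquad s=K\epsilon/2.
\]

Let $\mathcal A$ be the event that the pilot group of a given list reaches the threshold. Given $S$, its number of positives is hypergeometric with mean $KS/L$. By Lemma \ref{lem:binomial}(b),
\[
\prob(\mathcal A\mid S)\ge1/2\quad\text{if }S\ge m,\qquad\qquad\prob(\mathcal A\mid S)\le1/L\quad\text{if }S\le m/4.
\]
Let $r=\E[S\mathbf 1_{\mathcal A}]$, so that $R\ge Nr$. Since $16u\le\ell/6$, Lemma \ref{lem:clique}(c) gives
\begin{equation}
\label{eq:r}
r\ge\frac m2\,\prob(S\ge m)\ge\frac{\sqrt m\,e^{-\ell/6}}{44}\ge\frac{L^{1/6}}{44}.
\end{equation}
Lemma \ref{lem:clique}(a) gives $I\le N/\epsilon$. For $\ell_0$ large, the fraction found is therefore
\[
R/I\ge r\epsilon\ge\sqrt u\,e^{-\ell/6}/44\ge e^{-\ell}\ge y.
\]

Next, $\prob(\mathcal A)\le1/L+4r/m$. Also $\epsilon(K+1)\le12\log L+1\le r$ by \eqref{eq:r}, since $L$ is large. Thus
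\[
T/N\le K+L\prob(\mathcal A)\le K+1+4r/\epsilon\le5r/\epsilon.
\]
Every risk is at most $1/(\epsilon L)$, so $B(T)\le5Nr/(\epsilon^2L)$. The gain is at least
\[
\epsilon^2L/5=(u^2L)^{1/3}/5\ge c\,L^{1/3}(1+\ell)^{2/3}.
\]
The last assertion of the theorem follows by taking $y\le1/L$. \qed

\section{Technical details of apparent heterogeneity}
\label{app:mixture}

\subsection{Proof of Theorem \ref{thm:mixture}}

Let $r_j$ be the probability that everyone is infected when there are $j$ contacts, with $r_0=1$. Suppose that there are $n$ contacts, and let $A$ be a set of $j$ of them. The infected set is $A$ exactly when the open graph on $A\cup\{o\}$ is connected and every edge leaving that set is closed. Therefore
\begin{equation}
\label{eq:final}
\prob(\text{the infected set is }A)=r_j(1-a)^{n-j}q^{j(n-j)}.
\end{equation}

Let $\xi$ be standard normal, let $\sigma^2=\log(1/q)$, and put $Z=\exp(\sigma\xi-\sigma^2/2)$. Then $\E Z^n=q^{-\binom n2}$. Put $W=(1-a)Z$. By Lemma \ref{lem:thorin}, there is a random variable $Y$, independent of $W$, such that $Y+W$ has the distribution of $Z$. The sum is positive, and $W$ falls in every interval $(0,\delta)$ with positive probability, so $Y\ge0$ almost surely. Since $Y\le Y+W$, all moments of $Y$ are finite.

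Using $\binom n2=\binom j2+\binom{n-j}2+j(n-j)$, we can write the right side of \eqref{eq:final} as
\begin{equation}
\label{eq:rewrite}
q^{\binom n2}\,m_j\,\E W^{n-j},\qquad\text{where }m_j=r_jq^{-\binom j2}.
\end{equation}
These probabilities sum to one over all $A$. Hence, for every $n\ge0$,
\[
\sum_{j=0}^n\binom nj m_j\,\E W^{n-j}=q^{-\binom n2}=\E(Y+W)^n=\sum_{j=0}^n\binom nj\E Y^j\,\E W^{n-j}.
\]
Induction on $n$ gives $m_n=\E Y^n$ for all $n$.

The variable $q^{\binom L2}(Y+W)^L$ is positive and has mean one, so it is the density of a new probability measure. Let $\Gamma$ be the distribution of $\mu=Y/(Y+W)$ under that measure. Then
\[
\int\mu^j(1-\mu)^{L-j}\,\Gamma(d\mu)=q^{\binom L2}\,\E[Y^jW^{L-j}],
\]
which is \eqref{eq:rewrite} with $n=L$. \qed

\subsection{Proof of Corollary \ref{cor:ident}}

For the first population take cliques with $p=(1-L^{-1/3})/L$. For the second, draw the PCIs of the cases independently from the distribution $\Gamma$ of Theorem \ref{thm:mixture} with $a=p$. The two populations have the same distribution of test results.

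Let $m=\lfloor L^{2/3}\rfloor$. Lemma \ref{lem:clique}(a) and (c), with $\epsilon=L^{-1/3}$, give
\[
\E S\le L^{1/3},\qquad\E[S(S-1)]\ge m(m-1)\prob(S\ge m)\ge cL.
\]
Since $\E S=L\,\E\mu$ and $\E[S(S-1)]=L(L-1)\E\mu^2$, the second population has $\kappa\ge cL^{1/3}$.

An estimator has the same distribution in both populations. Either it is at least $\sqrt\kappa$ with probability at least $1/2$, or it is at most $\sqrt\kappa$ with probability at least $1/2$. On that event it is off by a factor of at least $\sqrt\kappa$, in the first or the second population respectively. \qed

\section{Technical details of early testing}
\label{app:delay}

\begin{proof}[Proof of Theorem \ref{thm:delay}]
By Lemma \ref{lem:moments}(iii), Lemma \ref{lem:adaptive} applies with $k=2$ and $b_v=\sqrt2\,d\tau_v$. If $R\ge0.8I$, it gives
\[
R\le\sqrt2\,e^2d\,B(T)+e^{-2}R/0.8,
\]
and hence $R\le13d\,B(T)$.

For the lower bound let $p=1/L$ and $t=\min\{d,\lfloor L^{1/3}\rfloor\}$. Put $c_1=e^{-16}/22$ and $m=\lfloor(c_1t/8)^2\rfloor$, so that $m\le L^{2/3}$. If $m\ge1$, Lemma \ref{lem:clique}(c) with $\epsilon=L^{-1/3}$ and Lemma \ref{lem:clique}(e) give
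\[
\prob(S_t\ge m)\ge\frac{c_1}{\sqrt m}-\frac4t\ge\frac{c_1}{2\sqrt m}.
\]
Thus $\E S_d\ge\E S_t\ge ct$. If $m=0$, then $t<8/c_1$, and the same conclusion follows from $\E S_d\ge Lp=1$. Lemma \ref{lem:pilot} with $\epsilon=1/t$ now gives a policy $\Pilot(K,1)$ that finds 80\% of the infections with $T\le CNL/t$. Its gain is at least $ct$.
\end{proof}

\section{Some useful results}
\label{app:useful}

\begin{lemma}[\citealp{harris,bk}]
\label{lem:bk}
Consider independent bond percolation on a finite graph.
\begin{enumerate}[label=(\alph*)]
\item If $\mathcal A$ is increasing and $\mathcal B$ is decreasing, then $\prob(\mathcal A\cap\mathcal B)\le\prob(\mathcal A)\prob(\mathcal B)$.
\item If $\mathcal A_1,\dots,\mathcal A_n$ are increasing, the probability that they are witnessed by pairwise disjoint sets of open edges is at most $\prod_j\prob(\mathcal A_j)$.
\end{enumerate}
\end{lemma}

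\begin{lemma}[\citealp{thorin}; see also \citealp{bondesson}]
\label{lem:thorin}
Every lognormal distribution is a generalized gamma convolution and is therefore self-decomposable. That is, if $Z$ is lognormal and $0<b<1$, there is a random variable $Y$ independent of $Z$ such that $bZ+Y$ has the distribution of $Z$.
\end{lemma}

\begin{lemma}[\citealp{dwass}]
\label{lem:dwass}
Let $H$ be the total size of a branching process with one ancestor, and let $\xi_1,\xi_2,\dots$ be independent copies of its offspring number. Then $\prob(H=j)=j^{-1}\prob(\xi_1+\dots+\xi_j=j-1)$ for every $j\ge1$.
\end{lemma}

\begin{lemma}[\citealp{ash,hoeffding}]
\label{lem:binomial}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For integers $0<r<n$,
\[
\prob(\Bin(n,p)=r)\ge\frac1{\sqrt{8r}}\exp\Big\{-\frac{(r-np)^2}{np(1-p)}\Big\}.
\]
\item Let $J$ be hypergeometric and $\lambda>0$. If $\E J\ge\lambda$, then $\prob(J\le\lambda/2)\le e^{-\lambda/8}$. If $\E J\le\lambda$, then $\prob(J\ge2\lambda)\le e^{-\lambda/3}$.
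\end{enumerate}
\end{lemma}

Part (a) follows from Ash's Lemma 4.7.1, which gives the lower bound $\{8r(1-r/n)\}^{-1/2}e^{-nD(r/n\,\|\,p)}$, together with the bound $D(x\,\|\,p)\le(x-p)^2/(p(1-p))$ on binary relative entropy. Part (b) consists of the usual Chernoff bounds, which hold for sampling without replacement by Hoeffding's Theorem 4.

\end{document}
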